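# Exact Asymptotics and a Sharp Phase Transition for Spike-and-Slab Variational Inference in Logistic Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pólya–Gamma variational inference for logistic regression with a normal spike-and-slab prior and a full-covariance Gaussian factor. The design has independent Gaussian entries and $p/n$ tends to a positive constant. On the scale where columns have unit norm, the true coefficients are bounded and the hyperparameters are fixed. The evidence lower bound (ELBO) need not be concave.

We derive eight scalar equations and a stability index $\Lambda$. The equations give the limit of the optimal ELBO if and only if one of their lowest-energy solutions has $\Lambda\le1$. In that case they also describe the variational means, variances and inclusion probabilities. The condition holds for log-concave and nearly log-concave priors. It fails at every aspect ratio when the prior inclusion probability is at most $1/2$ and the spike and slab variances satisfy $v_0\le1$ and $v_1\ge e^6v_0$. If the lowest-energy solutions form a unique, continuous, isolated and regular path with $\Lambda<1$, then coordinate ascent with a decreasing spike variance comes within $\delta n$ of the global optimum in a number of sweeps independent of $n$.

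**Keywords:** Bayesian variable selection, variational inference, spike-and-slab prior, proportional asymptotics

## 1 Introduction

Variational Bayes replaces posterior sampling by maximization of the ELBO. In logistic regression the standard method uses the bound of Jaakkola and Jordan [1], which is mean-field inference after Pólya–Gamma augmentation [2, 3]. Lin [4] combines it with the normal spike-and-slab prior of Ročková and George [5] and keeps a full covariance matrix for the coefficients. That paper proves consistency in the linear model when $p$ grows at most like $n^{1/12}$. It gives no theory for the logistic algorithm, and it asks how $v_0$ and $v_1$ can be chosen with a guarantee.

Existing theory for variational binary regression includes contraction rates [6, 7], approximation bounds for $p\ll n$ [8], and limits as $p\to\infty$ with $n$ fixed [9]. When $p$ is proportional to $n$, estimation is inconsistent and even maximum likelihood is biased [10]. Comparing hyperparameters then requires exact limits. There are two obstacles. The ELBO contains a log-determinant with data-dependent weights, and the prior destroys concavity.

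For Gaussian designs in this regime, we prove the following.

(i) A scalar system describes the global maximizer of the ELBO whenever one of its lowest-energy solutions has $\Lambda\le1$. Otherwise it gives the wrong optimal value (Theorem 1). Both cases occur (Proposition 2).

(ii) Under a condition on the path of scalar solutions (Assumption 3), annealed coordinate ascent approaches the global maximum in a number of sweeps independent of $n$ (Theorem 2).

Qiu [11] obtains exact limits for fully factorized variational inference in the linear model under convexity. The closest work is by Vilucchio, Dandi, Gerbelot and Krzakala [12]. They treat non-convex separable M-estimators by matching Gordon's inequality with approximate message passing (AMP), under the analogue of the de Almeida–Thouless condition [13]. Our sufficiency proof follows their plan. The differences are these.

(i) Our objective is not separable. We reduce it by a spectral limit that holds uniformly over all weights.

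(ii) We prove that the stability condition is necessary. This is known for the Sherrington–Kirkpatrick model [14], but we know of no such proof for regression. We count approximate stationary points, in the spirit of the Kac–Rice calculations of [15–17]. The two branches of the Hessian determinant that drive the proof go back to Plefka [18].

(iii) We analyze the coordinate ascent updates themselves. The same count shows that, near a regular solution with $\Lambda<1$, every approximate fixed point obeys the scalar equations. Celentano [19] proves a related local convexity result for the TAP free energy.

## 2 Logistic Regression Model Setup

The design $X\in\mathbb R^{n\times p}$ has rows $x_i^T$. For $0<v_0\le v_1$ and $0<\rho<1$, the model is
$$y_i\mid\beta\sim\mathrm{Bernoulli}(\mathrm{expit}(x_i^T\beta)),\qquad \beta_j\mid\gamma_j\sim N(0,v_{\gamma_j}),\qquad \gamma_j\sim\mathrm{Bernoulli}(\rho).$$
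Let $\pi$ be the marginal prior density of $\beta_j$. Put
$$\Delta=\frac1{v_0}-\frac1{v_1},\qquad d(w)=\frac1{v_0}-\Delta w,\qquad L=\mathrm{logit}\,\rho+\frac12\log\frac{v_0}{v_1},$$
$$k(w)=w\log\frac{w\sqrt{v_1}}{\rho}+(1-w)\log\frac{(1-w)\sqrt{v_0}}{1-\rho},$$
$$\varpi(x)=\frac{\tanh(\sqrt x/2)}{2\sqrt x},\qquad J(c)=\log\Big(2\cosh\frac c2\Big),\qquad J^*(\omega)=\sup_c\Big\{J(c)-\frac{\omega c^2}2\Big\}.$$

The variational factors are $N(\mu,\Sigma)$ for $\beta$, $\mathrm{Bernoulli}(w_j)$ for $\gamma_j$, and a Pólya–Gamma law with mean $\omega_i\in(0,1/4]$ for observation $i$. The optimal covariance is $\Sigma=K^{-1}$, where $K=X^T\mathrm{diag}(\omega_i)X+\mathrm{diag}(d(w_j))$. Call $\xi=(\mu,w,\omega)$ a *state* and write $t=X\mu$. The negative ELBO is
$$F(\xi)=\sum_i\Big\{\frac{\omega_it_i^2}2-\Big(y_i-\frac12\Big)t_i+J^*(\omega_i)\Big\}+\sum_j\Big\{\frac{d(w_j)\mu_j^2}2+k(w_j)\Big\}+\frac12\log\det K.\tag{1}$$

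**Algorithm 1 (one sweep).**

1. Set $\Sigma\leftarrow K^{-1}$ and $\mu\leftarrow\Sigma X^T(y-\frac12\mathbf 1)$.
2. Set $\omega_i\leftarrow\varpi\big((x_i^T\mu)^2+x_i^T\Sigma x_i\big)$ for all $i$.
3. Set $w_j\leftarrow\mathrm{expit}\big(L+\frac\Delta2(\mu_j^2+\Sigma_{jj})\big)$ for all $j$.

The initial state is $\mu=0$, $w_j=1/2$, $\omega_i=1/4$. These are the logistic updates of [4], with the square root in the Pólya–Gamma parameter restored as in [3].

## 3 Theoretical Results

The following assumptions hold throughout.

**Assumption 1.** The entries of $X$ are independent $N(0,1/n)$, and $p/n\to\alpha\in(0,\infty)$. The hyperparameters do not depend on $n$.

**Assumption 2.** The responses follow the logistic model with a deterministic coefficient vector $\beta^0$. Its entries are uniformly bounded, and their empirical law converges to that of a variable $B$ with $\kappa^2:=\alpha\mathbb EB^2>0$.

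For covariates of unit variance, the prior variances are therefore $v_0/n$ and $v_1/n$. We write $z=X\beta^0$, and "w.h.p." means with probability tending to one.

For $s\ge0$ define the loss
$$\ell_s(t;y)=\min_{0<\omega\le1/4}\Big\{\frac{\omega t^2}2+J^*(\omega)+\frac12\log(1+s\omega)\Big\}-\Big(y-\frac12\Big)t,\tag{2}$$
and let $\omega_s(t)$ be the minimizer. For $a,A>0$, let $\mathsf w(r)$ be the largest minimizer over $[0,1]$ of
$$k(w)+\frac12\log(A+d(w))-\frac{r^2}{2(a+d(w))},\tag{3}$$
and put $\eta(r)=r/(a+d(\mathsf w(r)))$.

Let $Z\sim N(0,\kappa^2)$ and $Y\mid Z\sim\mathrm{Bernoulli}(\mathrm{expit}\,Z)$. Let $G,H$ be independent standard normal variables, independent of $B,Z,Y$. Given $\theta=(m,q,\chi,s,b,\tau,a,A)$ with $q,\chi,s,\tau,a,A>0$, define
$$R=bB+\tau H,\qquad M=\eta(R),\qquad W=\mathsf w(R),$$
$$T+\chi\ell_s'(T;Y)=mZ+\sqrt q\,G,\qquad U=\ell_s'(T;Y),\qquad \Omega=\omega_s(T).$$
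Write $U=\psi(mZ+\sqrt qG;Y)$, so that $\psi'=\ell_s''(T)/(1+\chi\ell_s''(T))$. We call $\theta$ a *solution* if
$$\begin{aligned}
m&=\frac{\mathbb E[BM]}{\mathbb EB^2},& q&=\alpha\mathbb E(M-mB)^2,& \chi\tau&=\alpha\mathbb E[HM],& s&=\alpha\mathbb E\frac1{A+d(W)},\\
b&=am-\frac{\mathbb E[ZU]}{\kappa^2},& \tau^2&=\mathbb EU^2,& a&=\mathbb E\psi',& A&=\mathbb E\frac{\Omega}{1+s\Omega}.
\end{aligned}\tag{4}$$
Its *energy* and *stability index* are
$$\mathcal F(\theta)=\mathbb E\ell_s(T;Y)+\alpha\mathbb E\Big[\frac{d(W)M^2}2+k(W)+\frac12\log(A+d(W))\Big]-\frac{sA}2,$$
$$\Lambda(\theta)=\alpha\,\mathbb E[\eta'(R)^2]\;\mathbb E[\psi'^2],$$
with $\Lambda=\infty$ if $\eta$ has a jump. A solution is *stable* if $\Lambda\le1$.

Let $\mathrm{dist}(\xi,\theta)$ be the sum of two Wasserstein-2 distances. The first is between the empirical law of $(\beta_j^0,\mu_j,w_j)$ and the law of $(B,M,W)$. The second is between the empirical law of $(z_i,y_i,t_i,\omega_i)$ and the law of $(Z,Y,T,\Omega)$.

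**Proposition 1.** System (4) has a solution, and the least energy $\mathcal F^*$ of a solution is attained.

Solutions with energy $\mathcal F^*$ are called *ground solutions*.

**Theorem 1 (Exact asymptotics and phase transition).** Under Assumptions 1 and 2:

(i) If some ground solution is stable, then $n^{-1}\min F\to\mathcal F^*$ in probability. Moreover, for every $\delta>0$ there is $\epsilon>0$ such that w.h.p. every state with $F\le\min F+\epsilon n$ is within distance $\delta$ of a stable ground solution.

(ii) If no ground solution is stable, there is $\epsilon>0$ such that w.h.p. $\min F\ge n(\mathcal F^*+\epsilon)$, and every minimizer is at distance at least $\epsilon$ from all ground solutions.

**Proposition 2.** (i) If $\pi$ is log-concave at $(v_0,v_1,\rho)$, then every solution has $\Lambda<1$ for all hyperparameters in a neighbourhood of that point.

(ii) If $\rho\le1/2$, $v_0\le1$ and $v_1\ge e^6v_0$, then every solution has $\Lambda=\infty$, for every $\alpha$ and every law of $B$.

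**Remark.** Suppose that $v_0<v_1$ and that exactly one ground solution is stable. Theorem 1 then gives the following at the optimum.

- The error $\|\mu-\beta^0\|^2/p$ tends to $\mathbb E(M-B)^2$.
- The variances $\Sigma_{jj}$ have the limiting law of $1/(A+d(W))$, by Lemma 2.
- The statistics $(a+d(w_j))\mu_j$ have the limiting law of $bB+\tau H$, jointly with $\beta_j^0$.
- If the fraction of zero coefficients tends to $\mathbb P(B=0)>0$, the rule $w_j>1/2$ has limiting false positive rate $\mathbb P(\tau|H|>r_*)$, where $r_*=\inf\{r\ge0:\mathsf w(r)>1/2\}$.

The propositions are proved in Appendix 1 and the theorem in Appendix 2.

## 4 Annealing the Spike Variance

Ročková and George [5] explore the posterior along a grid of spike variances. We use this idea with warm starts.

**Algorithm 2.** For $l=0,\dots,Q$, set the spike variance to $v_1-l(v_1-v_0)/Q$ and run $N$ sweeps from the current state.

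Define
$$\Gamma(w)=(a+d(w))^2\Big\{\mathrm{logit}\,w-L-\frac{\Delta}{2(A+d(w))}\Big\}.$$
We call $(a,A)$, or a solution containing it, *regular* if $\Gamma'>0$ wherever $\Gamma\ge0$ in $(0,1)$.

**Assumption 3.** For each spike variance $v\in[v_0,v_1]$ there is a unique ground solution $\theta(v)$. It is regular, has $\Lambda<1$ and is continuous in $v$. For some $\delta_0>0$ independent of $v$, no other solution lies within $\delta_0$ of it.

**Theorem 2 (Global convergence).** Under Assumptions 1 and 2:

(i) If $\pi$ is log-concave, then w.h.p. $N$ sweeps of Algorithm 1 give $F\le\min F+Cn/\sqrt N$, with $C$ independent of $n$ and $N$.

(ii) If Assumption 3 holds, there is $Q$ with the following property. For every $\delta>0$ there is $N$ such that w.h.p. the output of Algorithm 2 satisfies $F(\xi)\le\min F+\delta n$ and $\mathrm{dist}(\xi,\theta(v_0))\le\delta$. Neither $Q$ nor $N$ depends on $n$.

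Assumption 3 concerns only the eight equations. Log-concavity of $\pi$ depends only on $\rho$ and $v_1/v_0$, so the next result shows that the assumption covers priors that are not log-concave.

**Proposition 3.** Fix $\rho$, the ratio $v_1/v_0$ and the law of $B$. Assumption 3 holds if $v_0$ is large enough and then $\alpha$ is small enough.

The proofs are in Appendix 3.

## 5 Conclusion

For isotropic Gaussian designs with $p$ proportional to $n$, the index $\Lambda$ decides exactly when the ground solutions of (4) describe the variational optimum. Where they do, hyperparameters can be compared through exact error rates. Under Assumption 3, annealing reaches that optimum.

We have not computed the optimal ELBO in the unstable phase, or shown that the phase boundary is crossed only once as $v_0$ decreases. Beyond Proposition 3, Assumption 3 must be checked case by case. Correlated designs are not covered.

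## Appendix 1

We work on the event that $\|X\|_{\rm op}$ is bounded by a constant, which holds w.h.p.

### Appendix 1.1

**Lemma 1.** (i) $\omega_s(t)$ is the only root of $\omega=\varpi(t^2+s/(1+s\omega))$. We have $0<|\ell_s'|<1$ and $0<\ell_s''\le1/4$. All derivatives of $\ell_s'$ and $\omega_s$ in $(t,s)$ are bounded for bounded $s$.

(ii) The map $\eta$ is strictly increasing. Outside a finite set of $r$, the minimizer of (3) is unique, $\eta$ is smooth, and
$$\eta'(r)=\frac1{a+d(w)}+\frac{2\Delta\,\Gamma(w)}{(a+d(w))^2\,\Gamma'(w)},\qquad w=\mathsf w(r).\tag{5}$$
The inverse $\phi$ of $\eta$, taken constant across jumps, is Lipschitz and is $C^1$ outside a finite set. If $\Lambda<\infty$, then $\eta$ is Lipschitz.

(iii) Regularity is an open condition in $(a,A,v_0)$. Under it, $\eta$ is smooth, and $\eta'$ is bounded above and away from zero, locally uniformly in the parameters. Also $\phi(\mu)=(a+d(w))\mu$, where $w$ is the only root of
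$$\mathrm{logit}\,w=L+\frac\Delta2\Big(\mu^2+\frac1{A+d(w)}\Big).\tag{6}$$

*Proof.* (i) The equation is the first-order condition in (2). Put $\varsigma^2=s/(1+s\omega)$. Since $J''>0$, we have $x|\varpi'(x)|\le\varpi(x)/2$. At a root, the right side of the equation therefore has $\omega$-derivative $|\varpi'|\varsigma^4\le\omega\varsigma^2/2\le1/2$. This gives uniqueness and smoothness.

We have $\ell_s'=t\omega_s(t)-(y-\frac12)$ and $|t\omega_s(t)|<\frac12$. The derivative bounds follow by implicit differentiation from $|\varpi^{(l)}(x)|\le C_l(1+x)^{-l-1/2}$. Formula (2) gives $\ell_s''\le1/4$. For $s>0$, up to an affine function of $t$,
$$\ell_s=\min_{\varsigma>0}\big\{J(\sqrt{t^2+\varsigma^2})+\varsigma^2/(2s)-\log\varsigma\big\}.$$
The function being minimized has a positive definite Hessian in $(t,\varsigma)$, so $\ell_s''>0$. Finally, $\ell_0$ is the logistic loss.

(ii) The case $\Delta=0$ is immediate. The derivative of (3) is $(\Gamma(w)-\Delta r^2/2)/(a+d(w))^2$, and every selection of minimizers is nondecreasing in $|r|$. The function $\Gamma$ is analytic, negative near 0, and increasing to infinity near 1. Hence $\{\Gamma\ge0\}$ splits into finitely many intervals of monotonicity. The minimizer visits each of them for one interval of $|r|$, where it equals $\Gamma^{-1}(\Delta r^2/2)$. This gives (5), the bound $\eta'\ge1/(a+1/v_0)$, and the claims about $\phi$.

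The ratio $\Gamma/\Gamma'$ is bounded near 1 and near zeros of $\Gamma$. Suppose that $\mathsf w$ approaches a zero of $\Gamma'$ at which $\Gamma>0$. Then locally $\int\eta'^2dr\asymp\int dw/\Gamma'(w)=\infty$. As $R$ has a positive continuous density, $\Lambda=\infty$.

(iii) Openness follows from the behaviour of $\Gamma$ near the endpoints, which is locally uniform in the parameters. The equation $\Gamma(w)=\Delta r^2/2$ has one root, which is simple, and (5) gives the bounds. Equation (6) is this equation with $r=(a+d(w))\mu$. ∎

For bounded random variables $D$ and $\Omega\ge0$, put
$$\mathsf a(x)=\mathbb E\frac\Omega{1+x\Omega},\qquad f_\lambda(x)=\frac\alpha x\,\mathbb E\frac1{D+\lambda+\mathsf a(x)},$$
$$\Psi_\lambda(x)=\alpha\mathbb E\log(D+\lambda+\mathsf a(x))+\mathbb E\log(1+x\Omega)-x\mathsf a(x).$$
Differentiation gives
$$\Psi_\lambda'(x)=x|\mathsf a'(x)|(1-f_\lambda(x)).\tag{7}$$

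We use the following theorem of Silverstein and Bai [20]. Suppose that deterministic bounded numbers $D_j$ and $\Omega_i\ge0$ have empirical laws converging to those of $D$ and $\Omega$. Then the spectral law of $\mathrm{diag}(D_j)+X^T\mathrm{diag}(\Omega_i)X$ converges in probability to a law $\nu$. For $\mathrm{Im}\,\lambda<0$, the number $\alpha\int(u+\lambda)^{-1}d\nu(u)$ is the only root of $f_\lambda=1$ in the upper half-plane.

**Lemma 2.** (i) The law $\nu$ is continuous in the laws of $D$ and $\Omega$. Uniformly over all bounded $(D_j)$ and $(\Omega_i)$, including data-dependent ones, the spectral law is within $o_P(1)$, in the weak metric, of the $\nu$ computed from their empirical laws.

(ii) If $D+\mathsf a(\bar x)\ge0$ and $f_0(\bar x)\le1$, then for all $\lambda>0$,
$$\alpha\int\log(|u|+\lambda)\,d\nu(u)=\min_{0<x\le\bar x}\Psi_\lambda(x).$$

(iii) For $D\ge1/v_1$, let $s$ be the root of $f_0=1$, and put $A=\mathsf a(s)$ and $\mathcal L=\Psi_0(s)=\min\Psi_0$. Compute these from the empirical laws of $d(w_j)$ and $\omega_i$. Then, uniformly over states, $\log\det K=n\mathcal L+o_P(n)$ and
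$$\sum_j\Big|\Sigma_{jj}-\frac1{A+d(w_j)}\Big|+\sum_i\Big|x_i^T\Sigma x_i-\frac s{1+s\omega_i}\Big|=o_P(n).$$

*Proof.* (i) The cited theorem holds along every convergent sequence of weights. This gives continuity of $\nu$ and, by compactness, uniform convergence of the medians of normalized traces of Lipschitz functions.

By the Hoffman–Wielandt inequality, such a trace is $O(\sqrt n)$-Lipschitz in $X$ on a bounded operator-norm ball. Apply Gaussian concentration to a Lipschitz extension. As in [21], a deviation of $\epsilon n$ has probability at most $2e^{-c\epsilon^2n^2}$. A sup-norm net of the weights has only $e^{O(n)}$ points, so a union bound finishes the proof.

(ii) On $(0,\bar x]$ the function $x(D+\lambda+\mathsf a(x))$ is positive and concave, so $f_\lambda$ is convex. Since $f_\lambda(0+)=\infty$ and $f_\lambda(\bar x)<1$, there is exactly one root $x_\lambda$ in this interval, and $f_\lambda'(x_\lambda)<0$.

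By the implicit function theorem, $x_\lambda$ extends holomorphically near each $\lambda>0$, with negative derivative. It therefore has positive imaginary part when $\mathrm{Im}\,\lambda<0$, and equals $\alpha\int(u+\lambda)^{-1}d\nu$. Stieltjes inversion shows that $\nu$ has no mass on $(-\infty,0)$.

By (7), the minimum equals $\Psi_\lambda(x_\lambda)$. Both sides of the claimed identity have $\lambda$-derivative $x_\lambda$, and both equal $\alpha\log\lambda+o(1)$ as $\lambda\to\infty$.

(iii) Apply (i) and (ii) to $D-\lambda$, with $\lambda=1/(2v_1)$ and $\bar x$ large. This gives the first claim.

Now add a small $\epsilon>0$ to $d(w_j)$ for $j$ in an arbitrary set $I$. The difference quotient of $\log\det K$ is $\sum_{j\in I}\Sigma_{jj}+O(\epsilon n)$. By the envelope theorem, that of $n\mathcal L$ is $\sum_{j\in I}(A+d(w_j))^{-1}+o_\epsilon(1)n+o(n)$. The two sums thus differ by $o_P(n)$, uniformly in $I$. Perturbing the $\omega_i$ gives the remaining claim. ∎

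### Appendix 1.2

Consider arbitrary joint laws of $(B,H,M,W)$ and $(Z,Y,G,T,\Omega)$, where $(B,H)$ and $(Z,Y,G)$ have their laws from Section 3. Define $m,q$ as in (4). Call the pair *feasible* if
$$\|T-mZ-\sqrt qG\|_2\le\sigma:=\alpha\mathbb E[H(M-mB)].\tag{8}$$
With $\mathcal L$ computed from $d(W)$ and $\Omega$, put
$$\mathcal E=\mathbb E\Big[\frac{\Omega T^2}2-\Big(Y-\frac12\Big)T+J^*(\Omega)\Big]+\alpha\mathbb E\Big[\frac{d(W)M^2}2+k(W)\Big]+\frac{\mathcal L}2.$$
Every solution is feasible and has $\mathcal E=\mathcal F(\theta)$.

**Lemma 3.** The infimum of $\mathcal E$ over feasible pairs is attained by a solution, so it equals $\mathcal F^*$. Any feasible sequence with $\limsup\mathcal E\le\mathcal F^*$ has a subsequence that converges in $W_2$ to the laws of a ground solution, and along which $\mathcal E\to\mathcal F^*$. This remains true if $\alpha$ and the laws of $(B,H)$ and $(Z,Y,G)$ only converge, in $W_2$, to their prescribed values.

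*Proof.* Define
$$\mathcal A(m,q,s,\sigma)=\min_{\|T-mZ-\sqrt qG\|_2\le\sigma}\mathbb E\ell_s(T;Y).$$
Let $\sigma>0$. By convex duality, the unique minimizer is the $T$ of Section 3, with $\chi$ determined by $\chi\|U\|_2=\sigma$. Such a $\chi$ exists because $\ell_s'$ never vanishes, so that $\chi\|U\|_2$ increases from 0 to $\infty$. The envelope theorem and Gaussian integration by parts give
$$\nabla\mathcal A=(\mathbb E[ZU],\ a/2,\ A/2,\ -\tau),\tag{9}$$
with $a,A,\tau>0$ as in (4). For $\sigma=0$, $\mathcal A$ is nondecreasing in $q$ by Jensen's inequality.

For an additional variable $S>0$ and $s=\alpha\mathbb ES$, let
$$\mathcal G=\mathcal A(m,q,s,\sigma)+\alpha\mathbb E\Big[\frac{d(W)(M^2+S)}2+k(W)-\frac{1+\log S}2\Big].$$
Take $T$ optimal and $\Omega=\omega_s(T)$. The inequalities $\mathcal L\le\Psi_0(s)$ and $\log x\le xS-1-\log S$ show that $\inf\mathcal G\ge\inf\mathcal E$.

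Take a sequence with $\limsup\mathcal E\le\inf\mathcal E$. The first integrand in $\mathcal E$ is nonnegative, so $\mathbb EM^2$ is bounded. By (8), so is $\mathbb ET^2$. Pass to a weak limit. Then $m$ and $\sigma$ converge to their values at the limit, while $q$ converges to some $\bar q\ge q$. At the limit, let $(s,A)$ be as in Lemma 2(iii) and set $S=1/(A+d(W))$. Fatou's lemma gives
$$\liminf\mathcal E\ge\mathcal G+\mathbb E\ell_s(T;Y)-\mathcal A(m,q,s,\sigma)\ge\mathcal G+\mathcal A(m,\bar q,s,\sigma)-\mathcal A(m,q,s,\sigma)\ge\mathcal G.$$
So the limit minimizes $\mathcal G$, and all these inequalities are equalities.

If $\sigma=0$, take $H$ independent of the other variables and replace $M$ by $M+\epsilon H$. This costs $O(\epsilon^2)$ and gains order $\epsilon$, a contradiction. Hence $\sigma>0$ and $q>0$. The equalities now force $\bar q=q$, $T$ optimal, and $\Omega=\omega_s(T)$. In particular (8) is tight. Second moments therefore converge, which gives convergence in $W_2$.

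Finally, mix the minimizing law with any other law having the same $(B,H)$ marginal, and differentiate using (9). This shows that $(M,W,S)$ almost surely minimizes
$$\tfrac12(a+d(W))M^2-(bB+\tau H)M+\tfrac12(A+d(W))S-\tfrac12\log S+k(W),$$
with $b$ as in (4). Thus $M=\eta(R)$ and $W=\mathsf w(R)$, and (4) holds. ∎

**Proof of Proposition 1.** This is the first statement of Lemma 3. ∎

**Proof of Proposition 2.** (i) Integration by parts in $Z$ gives
$$b=\mathbb E\big[\mathrm{expit}'(Z)\{\psi(mZ+\sqrt qG;0)-\psi(mZ+\sqrt qG;1)\}\big].\tag{10}$$
So $|b|\le1/2$. Also $\tau\le1$ and $|M|\le v_1|R|$. Hence $m,q,s,\chi\tau$ are bounded over all solutions, locally uniformly in the hyperparameters. Since $\chi\|U\|_2\to\infty$ with $\chi$, the parameter $\chi$ is bounded too. It follows that $a$ and $A$ are bounded away from zero.

Let $V=-\log\pi$. With $w=\mathrm{expit}(L+\Delta x^2/2)$,
$$V''(x)=d(w)-2\Delta w(1-w)(\mathrm{logit}\,w-L).$$
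Thus, for any $\epsilon>0$, we have $V''\ge-\epsilon$ in a small enough neighbourhood of the given hyperparameters. Now $\eta(r)$ minimizes
$$\tfrac12a\mu^2-r\mu+\min_{\varsigma>0}\big\{V(\sqrt{\mu^2+\varsigma^2})+\tfrac12A\varsigma^2-\log\varsigma\big\}.$$
For $\epsilon<\min(a,A)$ this function is $(a-\epsilon)$-strongly convex. So $\eta$ is $(a-\epsilon)^{-1}$-Lipschitz and $\alpha\mathbb E\eta'=\chi$. As $\psi'\le1/(4+\chi)$,
$$\Lambda\le\frac{\chi}{a-\epsilon}\cdot\frac a{4+\chi},$$
which is less than 1 for small $\epsilon$.

(ii) Every solution has $a\le1/4$. At $w=1/2$ the hypotheses give $-L\ge3$, $A+d\ge\Delta/2$ and $a+d\le\Delta$. The braces in $\Gamma$ are then at least 2, and
$$\Gamma'(1/2)/(a+d)^2<4-4\Delta/(a+d)\le0.$$
So $1/2$ never minimizes (3).

For $w>1/2$ put $\vartheta=(v_1-v_0)/(v_1+v_0)$. By convexity of artanh,
$$\frac12\log\frac{A+d(1-w)}{A+d(w)}<\mathrm{artanh}((2w-1)\vartheta)\le(2w-1)\,\mathrm{artanh}\,\vartheta\le-(2w-1)L.$$
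The last quantity is $k(w)-k(1-w)$. Hence all minimizers at $r=0$ lie below $1/2$. Since $\mathsf w(r)\to1$ as $r\to\infty$, both $\mathsf w$ and $\eta$ jump at some $r>0$. ∎

## Appendix 2

For a vector $\mu$, put $\hat m=\mu^T\beta^0/\|\beta^0\|^2$, $\mu_\perp=\mu-\hat m\beta^0$ and $\hat q=\|\mu_\perp\|^2/n$. We can write $X\mu=\hat mz+\tilde X\mu_\perp$, where $\tilde X$ is a copy of $X$ independent of $(z,y)$.

**Lemma 4.** For every $\delta>0$ there is $\epsilon>0$ such that w.h.p. $\min F\ge n(\mathcal F^*-\delta)$, and every state with $F\le n(\mathcal F^*+\epsilon)$ is within $\delta$ of a ground solution.

*Proof.* We use Gordon's min–max inequality [22, 23]. In a min–max over compact sets, it allows $u^T\tilde X\mu_\perp$ to be replaced by $\sqrt{\hat q}\,g^Tu-\|u\|h^T\mu_\perp/\sqrt n$, at the cost of a factor 2 in lower-tail probabilities. Here $g,h$ are independent standard normal vectors.

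Apply it to $\min_{\mathcal K}\max_{\|u\|\le1}u^T(X\mu-t)$, where $\mathcal K$ is a compact set of $(\mu,w,t,\omega)$ determined by $(z,y)$. We obtain
$$\mathbb P(\exists\text{ point of }\mathcal K:X\mu=t)\le2\,\mathbb P\big(\exists\text{ point of }\mathcal K:\|t-\hat mz-\sqrt{\hat q}g\|\le h^T\mu_\perp/\sqrt n\big).$$
The condition on the right is (8) for the empirical laws.

By Lemma 2(iii), $F/n$ is uniformly within $o_P(1)$ of the empirical $\mathcal E$. Let $\mathcal K$ consist of the points with $\|t\|\le C\sqrt n$ that violate the conclusion, with $\mathcal E$ in place of $F/n$. By Lemma 3, the right side tends to zero for small $\epsilon$. ∎

**Lemma 5.** If $\theta$ is a stable solution, then $\min F\le n\mathcal F(\theta)+o_P(n)$.

*Proof.* By Lemma 1, $\eta$ is Lipschitz. Define coordinatewise
$$\mathsf f(h)=\eta(b\beta^0+\tau h)-m\beta^0,\qquad \mathsf u(g)=\psi(mz+\sqrt qg;y).$$
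Start from an independent standard normal $h^0$, set $\mathsf u(g^{-1})=0$, and iterate
$$\sqrt q\,g^l=\tilde X\mathsf f(h^l)+\chi\mathsf u(g^{l-1}),\qquad \tau h^{l+1}=-\tilde X^T\mathsf u(g^l)+a\mathsf f(h^l).$$
This is an AMP iteration, because $\chi=\alpha\mathbb E\eta'$ and $a=\mathbb E\psi'$.

State evolution [24, 25] says that the joint empirical laws of finitely many iterates and the side variables converge in $W_2$, in probability. In the limit the iterates are centred Gaussian and independent of $B$ and $(Z,Y)$, with
$$q\,\mathbb E[g^lg^{l'}]=\alpha\mathbb E[\mathsf f(h^l)\mathsf f(h^{l'})],\qquad \tau^2\mathbb E[h^{l+1}h^{l'+1}]=\mathbb E[\mathsf u(g^l)\mathsf u(g^{l'})],\qquad\mathbb E[h^0h^{l+1}]=0.$$
By (4), all variances equal one.

We now use Bolthausen's argument [26]. The correlations $c_l=\mathbb E[h^lh^{l+1}]$ satisfy $c_{l+1}=\mathcal T(c_l)$ and $c_0=0$. By Hermite expansion, $\mathcal T$ is a power series with nonnegative coefficients, $\mathcal T(1)=1$ and $\mathcal T'(1)=\Lambda\le1$. It is strictly convex, since $\psi$ is bounded and nonconstant. Thus $\mathcal T(c)>c$ on $[0,1)$, and $c_l\to1$.

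Take $\mu=m\beta^0+\mathsf f(h^l)$, $w=\mathsf w(b\beta^0+\tau h^l)$ and $\omega=\omega_s(X\mu)$. Then $\hat m\to m$, so $X\mu=mz+\sqrt qg^l-\chi\mathsf u(g^{l-1})+o_P(\sqrt n)$. Hence $\mathrm{dist}(\xi,\theta)\to0$ as $n\to\infty$ and then $l\to\infty$. Since $0\le J^*(\omega_i)\le C(1+|t_i|)$, Lemma 2(iii) gives $F/n\to\mathcal F(\theta)$. ∎

The next lemma is used in proofs by contradiction. Suppose that, for every tolerance, an unwanted state with $\|\mu\|=O(\sqrt n)$ exists with probability not tending to zero. Intersect with the events of Lemma 2 and of the law of large numbers for $(z,y)$. Split into finitely many cases at each tolerance and take a diagonal subsequence.

This produces events of probability $e^{-o(n)}$ on which such a state exists with tolerance $o(1)$. On these events its empirical laws converge weakly, and any finitely many bounded statistics converge, to non-random limits. We call this a *limit sequence*. It can be refined again in the same way.

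Fix $\theta$, not necessarily a solution. For a pair $(\mu,t)$ put $u=\ell_s'(t;y)$, and define the *fields*
$$h=(\phi(\mu)-b\beta^0)/\tau,\qquad g=(t+\chi u-mz)/\sqrt q.$$
For $t=X\mu$, put $\nabla(\mu)=X^Tu+\phi(\mu)-a\mu$.

**Lemma 6 (Counting bound).** Let a limit sequence $\mu^\star$ satisfy the following conditions.

(a) $\|\nabla(\mu^\star)\|=o(\sqrt n)$.

(b) For some $\zeta\in\mathbb R$,
$$\hat m\to m,\quad\hat q\to q,\quad\frac{\|u\|^2}n\to\tau^2,\quad\frac{h^T\beta^0}n\to0,\quad\frac{\tau h^T\mu_\perp}n\to\chi\tau^2+\zeta,\quad\frac{\sqrt q\,g^Tu}n\to aq-\zeta.$$

(c) Let $M,T$ have the limiting laws of the coordinates of $\mu^\star$ and $X\mu^\star$. Then $\phi'$ is continuous at $M$ almost surely. With $D=\phi'(M)-a$, and $\ell_s''(T)$ in the role of $\Omega$, we have $\mathsf a(\chi)=a$ and $f_0(\chi)\le1$.

(d) The fields lie in a set determined by $(z,y)$ whose $\delta\sqrt n$-neighbourhood has standard Gaussian measure at most $e^{-nI}$, for some $\delta>0$ and $I\ge0$.

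Then
$$I+c_*\le\frac{\zeta^2}{2q\tau^2},\qquad\text{where } c_*=\int_0^\chi x|\mathsf a'(x)|(1-f_0(x))_+\,dx.$$

*Proof.* In this proof, $o(1)$ refers to $n\to\infty$, then $\epsilon\to0$, then $\lambda\to0$. Let $\mathcal N_\epsilon$ be the $N(0,\epsilon^2I_p)$ density. Let $\mathcal B$ be the set of pairs $(\mu,t)$ within $C\epsilon\sqrt n/\lambda$ of a pair of norm $O(\sqrt n)$ that satisfies (b) and (d). It depends on the data only through $(z,y)$. Put
$$\mathcal J(\mu,t)=e^{-n\chi a}\prod_j(\phi'(\mu_j)+\lambda)\prod_i(1+\chi\ell_s''(t_i)),$$
$$\mathcal I=\int\mathbf 1_{\mathcal B}(\mu,X\mu)\,\mathcal J(\mu,X\mu)\,\mathcal N_\epsilon(\nabla(\mu))\,d\mu.$$

*Lower bound.* Let $\mathsf H=X^T\mathrm{diag}(\ell_s'')X+\mathrm{diag}(\phi'-a)$, evaluated at $\mu^\star$. Let $v=\epsilon(|\mathsf H|+\lambda)^{-1}G'$, with $G'$ a standard normal vector. Each coordinate of $v$ and $Xv$ has standard deviation $O(\epsilon/\lambda)$. By Lemma 1 and (c),
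$$\mathbb E_v\|\nabla(\mu^\star+v)-\nabla(\mu^\star)-\mathsf Hv\|^2=\epsilon^2n\,o(1).$$
Also $\|\mathsf Hv\|\le\epsilon\|G'\|$. So, with probability at least $1/2$ over $v$, the point $\mu^\star+v$ gives a pair in $\mathcal B$, changes $\log\mathcal J$ by $o(n)$, and satisfies
$$\|\nabla(\mu^\star+v)\|^2\le\epsilon^2(\|G'\|^2+o(n)).$$
Comparing the integrand with the density of $v$ yields
$$\mathcal I\ge e^{-o(n)}\,\mathcal J(\mu^\star,X\mu^\star)/\det(|\mathsf H|+\lambda).$$
By Lemma 2, the last ratio has exponential rate $\Psi_\lambda(\chi)-\min_{(0,\chi]}\Psi_\lambda$. By (7) and $f_\lambda\le f_0$, this rate is at least $c_*$. Hence $\mathbb E\mathcal I\ge e^{n(c_*-o(1))}$.

*Upper bound.* Fix $\mu$ and condition on $(z,y)$. Then $t=X\mu\sim N(\hat mz,\hat qI_n)$. Let $P$ project onto the orthogonal complement of $\mu$ and $\beta^0$. Given $t$, the vector $PX^Tu$ is $N(0,\|u\|^2P/n)$. With $\hat\tau^2=\|u\|^2/n+\epsilon^2$, this gives
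$$\mathbb E[\mathcal N_\epsilon(\nabla(\mu))\mid t,z,y]\le(2\pi\epsilon^2)^{-1}(2\pi\hat\tau^2)^{-(p-2)/2}\exp\{-\tau^2\|Ph\|^2/(2\hat\tau^2)\}.$$
On $\mathcal B$, condition (b) gives
$$\|Ph\|^2=\|h\|^2-n\frac{(\chi\tau^2+\zeta)^2}{q\tau^2}+o(n),$$
$$\|t-\hat mz\|^2=q\|g\|^2-2n\chi(aq-\zeta)+n\chi^2\tau^2+o(n).$$
Multiply by $\mathcal J$ and by the density of $t$. All terms containing $\chi$ cancel in the exponent, which becomes
$$-\frac{\|g\|^2+\|h\|^2}2+\frac{n\zeta^2}{2q\tau^2}+o(n).$$
The two products in $\mathcal J$, times $q^{-n/2}\tau^{-p}$, form the Jacobian of the bijection $(\mu,t)\mapsto(h+\lambda\mu/\tau,\,g)$. Changing variables and using (d), we obtain
$$\mathbb E\mathcal I\le\exp\Big\{n\Big(\frac{\zeta^2}{2q\tau^2}-I+o(1)\Big)\Big\}.$$
Comparing the two bounds proves the lemma. ∎

**Lemma 7.** If a solution $\theta$ has $\Lambda>1$, there is $\delta>0$ such that w.h.p. no state has both $\mathrm{dist}(\xi,\theta)\le\delta$ and $\|\nabla_\mu F\|\le\delta\sqrt n$.

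*Proof.* Otherwise take a limit sequence with $\delta\to0$. We have
$$\nabla_\mu F=X^T(\omega t-y+\tfrac12)+d(w)\mu,$$
with coordinatewise products. Under the limiting laws, $\Omega T-Y+\frac12=U$ and $d(W)M=\phi(M)-aM$. Convergence in $W_2$ therefore gives (a). System (4) gives (b) with $\zeta=0$.

The law of $M$ has no atoms, and $1/\phi'(M)=\eta'(R)$ almost surely. Gaussian integration by parts gives $\alpha\mathbb E\eta'(R)\le\chi$, with strict inequality if $\eta$ jumps. So (c) holds, and (d) holds with $I=0$.

If $\eta$ jumps, then $f_0(\chi)<1$. Otherwise $f_0(\chi)=1$, and $xf_0(x)$ has left derivative $\Lambda>1$ at $\chi$. In both cases $f_0<1$ just to the left of $\chi$. Thus $c_*>0$, contradicting Lemma 6. ∎

**Proof of Theorem 1.** By Lemma 3, the laws of the ground solutions form a compact set. The function $F$ is quadratic in $\mu$ with bounded Hessian, so $\|\nabla_\mu F\|^2\le C(F-\min F)$.

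(i) Lemmas 4 and 5 give the limit. The ground solutions whose laws are at distance at least $\delta/2$ from all stable ones form a compact set. Cover it by finitely many of the neighbourhoods in Lemma 7. For small $\epsilon$, near-minimizers avoid these neighbourhoods. Lemma 4 then places them within $\delta$ of a stable ground solution.

(ii) Cover all ground solutions in the same way. Every minimizer stays a fixed distance away from them, and Lemma 4 gives the gap. ∎

## Appendix 3

Write $\xi^+$ for the result of one sweep from $\xi$. Then
$$F(\xi)-F(\xi^+)\ge c\|\xi-\xi^+\|^2.\tag{11}$$
Indeed, with $\Sigma$ held fixed, each block update minimizes a strongly convex function. We have $K\succeq I/v_1$ and $k''\ge4$, and $J^*$ is strongly convex because $J^{*\prime}(\varpi(x))=-x/2$ with $\varpi$ Lipschitz. Optimizing $\Sigma$ afterwards can only lower the value.

Call $\xi$ an *$\epsilon$-fixed point* if it is the output of a sweep and $F(\xi)-F(\xi^+)\le\epsilon n$. Any output of a sweep satisfies
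$$|\omega_it_i|\le\tfrac12,\qquad w_j\ge\mathrm{expit}(L+\Delta\mu_j^2/2),\qquad0\le J^*(\omega_i)\le C(1+|t_i|).\tag{12}$$

**Lemma 8.** Let $\theta^\circ$ be a regular solution with $\Lambda<1$ at spike variance $v^\circ$, and let $\delta_1>0$. There is $\delta>0$ such that the following holds at every spike variance $v$ with $|v-v^\circ|\le\delta$. Any limit sequence of $o(1)$-fixed points within distance $\delta$ of $\theta^\circ$ can be refined to converge in dist to a solution $\theta$ at $v$, with $|\theta-\theta^\circ|\le\delta_1$.

*Proof.* **Step 1: parameters.** Define $(s,A)$ from the limiting laws by Lemma 2(iii). By that lemma and (11), these laws satisfy
$$\Omega=\varpi\big(T^2+s/(1+s\Omega)\big),$$
as well as (6) with $(\mu,w)=(M,W)$. By Lemma 1, $\Omega=\omega_s(T)$ and $d(W)M=\phi(M)-aM$ for any $a$ near $a^\circ$. The function $\phi(\mu)-a\mu$ does not depend on $a$.

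By (12), the coordinatewise errors in the identities $\omega t-y+\frac12=u$ and $d(w)\mu=\phi(\mu)-a\mu$ are bounded. They therefore have norm $o(\sqrt n)$. As $\nabla_\mu F=K(\mu-\mu^+)=o(\sqrt n)$, condition (a) of Lemma 6 holds.

Under the laws of $\theta^\circ$, the function $xf_0(x)-x$ from condition (c) vanishes at $\chi^\circ$ with slope $\Lambda-1<0$. For small $\delta$, it therefore has a nearby zero $\chi$ under the present laws. Put $a=\mathsf a(\chi)$. Then (c) holds.

Define $m,q,\tau^2,b,\zeta$ as the limits of
$$\hat m,\qquad\hat q,\qquad\frac{\|u\|^2}n,\qquad\frac{\phi(\mu)^T\beta^0}{\|\beta^0\|^2},\qquad\frac{\phi(\mu)^T\mu_\perp}n-\chi\tau^2.$$
This gives the first five limits in (b). The sixth follows from $\mu_\perp^T\nabla(\mu)=o(n)$. As $\delta\to0$, we have $\theta\to\theta^\circ$ and $\zeta\to0$.

**Step 2: $\zeta=0$.** By (b) and the choice of $\chi$ and $a$, the fields satisfy
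$$\frac1n\sum_j\{\tau h_j(\mu_j-m\beta_j^0)-\tau^2\eta_j'\}\to\zeta,\qquad\frac1n\sum_i\{\sqrt q\,g_iu_i-q\psi_i'\}\to-\zeta.$$
Here $\mu_j$ and $\eta_j'$ are the values of $\eta$ and $\eta'$ at $b\beta_j^0+\tau h_j$. Similarly, $u_i$ and $\psi_i'$ are the values of $\psi$ and $\psi'$ at $mz_i+\sqrt qg_i$.

Under standard Gaussian fields, the summands are independent, centred and uniformly subexponential. Use the identity $\mathbb E(Hf(H)-f'(H))^2=\mathbb Ef^2+\mathbb Ef'^2$. The variances of the two sums, divided by $n$, tend to
$$q\tau^2(1+\Lambda_1)+o_\delta(1)\qquad\text{and}\qquad q\tau^2(1+\Lambda_2)+o_\delta(1),$$
where $\Lambda_1=\alpha\tau^2\mathbb E\eta'^2/q$ and $\Lambda_2=q\,\mathbb E\psi'^2/\tau^2$ are evaluated at $\theta^\circ$. If $\zeta\ne0$, Chernoff's bound gives (d) with
$$I=\frac{\zeta^2}{2q\tau^2}\Big(\frac1{1+\Lambda_1}+\frac1{1+\Lambda_2}-o_\delta(1)\Big).$$
Since $\Lambda_1\Lambda_2=\Lambda<1$, the bracket exceeds 1 for small $\delta$. This contradicts Lemma 6.

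**Step 3: the fields are Gaussian.** With $\zeta=0$, Lemma 6 excludes every $I>0$. By Gaussian concentration, a fixed $W_2$ deviation of the empirical laws has exponentially small Gaussian measure. Hence the empirical laws of $(\beta_j^0,h_j)$ and $(z_i,y_i,g_i)$ converge in $W_2$ to those of $(B,H)$ and $(Z,Y,G)$. So $\mathrm{dist}(\xi,\theta)\to0$.

Seven equations of (4) now follow from the definitions in Step 1. The equation for $b$ follows from $\nabla(\mu)^T\beta^0=o(n)$. ∎

**Proof of Theorem 2.** (i) Write $\Sigma=\mathsf C^2$ with $\mathsf C$ positive definite, and minimize the negative ELBO over $w$ and $\omega$. Up to a constant, the result is
$$\sum_i\big\{J(\|(t_i,\mathsf Cx_i)\|)-(y_i-\tfrac12)t_i\big\}+\sum_jV(\|(\mu_j,\mathsf Ce_j)\|)-\log\det\mathsf C.$$
This is convex in $(\mu,\mathsf C)$. At $(\mu^+,K^{-1/2})$ its value is at least $F(\xi^+)$. Its gradients there are $K^+(\mu^+-\mu^{++})$ and the symmetric part of $(K^+-K)\mathsf C$.

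The total decrease of $F$ is $O(n)$. By (11), some two consecutive sweeps among the $N$ make both gradients $O(\sqrt{n/N})$. The distance to the minimizer is $O(\sqrt n)$. Convexity and monotonicity finish the proof.

(ii) Write $F_v$ and $\mathcal F^*(v)$ to show the spike variance. For each $v^\circ$, take $\delta^\circ$ from Lemma 8 with $\delta_1=\delta_0/2$, and take the corresponding $\epsilon^\circ$ from Lemma 4.

All iterates have $\|\mu\|=O(\sqrt n)$, so they satisfy $|F_v-F_{v'}|\le Cn|v-v'|$. By Theorem 1, $\mathcal F^*$ is also Lipschitz. Hence $v^\circ$ has a relatively open interval $I^\circ$, of radius at most $\delta^\circ$, with two properties.

- For $v\in I^\circ$, we have $|\theta(v)-\theta(v^\circ)|<\delta_0/2$.
- For $v,v'\in I^\circ$, sweeps at $v$ that start from $F_{v'}\le n(\mathcal F^*(v')+\epsilon^\circ/2)$ keep $F_{v^\circ}\le n(\mathcal F^*(v^\circ)+\epsilon^\circ)$. W.h.p. they therefore stay within $\delta^\circ$ of $\theta(v^\circ)$.

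Take a finite subcover of $[v_0,v_1]$. Choose $Q$ so that consecutive grid points lie in a common interval, and let $\epsilon_0$ be the smallest $\epsilon^\circ/2$ in the subcover.

We claim that, for any $\epsilon\le\epsilon_0$ and large $N$, each stage $v$ ends w.h.p. with $F_v\le n(\mathcal F^*(v)+\epsilon)$. At $v=v_1$ the prior is normal, so part (i) applies.

Suppose that the claim holds at the previous grid point. Then all iterates at $v$ stay within $\delta^\circ$ of $\theta(v^\circ)$, and one of them is an $O(1/N)$-fixed point. By Lemma 8 and isolation, its distance to $\theta(v)$ is w.h.p. as small as we wish once $N$ is large. By (12) and Lemma 2(iii), its value is then at most $n(\mathcal F^*(v)+\epsilon)$. Later sweeps only lower the value.

The claim follows by induction, and Theorem 1(i) at $v_0$ gives both conclusions. ∎

**Proof of Proposition 3.** At $a=A=1/4$,
$$\frac{\Gamma'(w)}{(a+d(w))^2}\ge\frac1{w(1-w)}-8\Delta^2-8\Delta|\mathrm{logit}\,w-L|.$$
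For large $v_0$ and fixed $v_1/v_0$, this is positive at every spike variance in $[v_0,v_1]$. So $(1/4,1/4)$ is regular along the whole path.

Now let $\alpha\to0$. The bounds following (10) give $m=O(1)$ and $q,s,\chi\tau=O(\alpha)$. Hence $\chi\to0$, and $(b,\tau,a,A)\to(\frac14,\frac12,\frac14,\frac14)$ uniformly over all solutions.

Near this point, the first row of (4) makes $(m,q/\alpha,\chi/\alpha,s/\alpha)$ a Lipschitz function of $(b,\tau,a,A)$, by Lemma 1(iii). The second row, with (10), makes $(b,\tau,a,A)$ a Lipschitz function of $(\kappa m,q,\chi,s)$. This uses Lemma 1(i), and Gaussian integration by parts for the derivative in $q$.

The composition is $O(\sqrt\alpha)$-Lipschitz. For small $\alpha$, the solution given by Proposition 1 is therefore unique and continuous in $v$. It is regular and has $\Lambda=O(\alpha)$. ∎
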